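# The Price of Stability in Circular Nonparametric Regression under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much accuracy is lost when a regression estimator on the circle or the $d$-dimensional torus must be stable: changing every response by at most $\delta$ may move the fit by at most $\Lambda\delta$. The design distribution is arbitrary and the error variance is bounded. The smoothness class is known, and is described by its errors $a_p$ of trigonometric approximation, with $a_1>0$. For fixed $\Lambda>1$, we prove that stability leaves the minimax rate unchanged if and only if $a_{2p}\ge\eta a_p$ for some $\eta>0$ and all $p$. For analytic functions, the minimax risk over all stable estimators, linear or not, has the exact order $n^{-1}(\log n)^d(1+\log n/\log\Lambda)$, uniformly in $\Lambda$ bounded away from one. We also find the exact orders for trigonometric polynomials in this range of $\Lambda$, and for Hölder classes of order $\beta>2$ down to $\Lambda=1$. The upper bounds come from versions of the de la Vallée Poussin and Jackson kernels that exist on every finite set of points.

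## 1 Introduction

We consider a real response and $d$ circular explanatory variables. Let $(Y_1,\Theta_1),\dots,(Y_n,\Theta_n)$ be i.i.d., with $\Theta_i$ in the torus $\mathbb T^d=[-\pi,\pi)^d$, and let

$$Y_i=m(\Theta_i)+\xi_i,\qquad \mathrm E[\xi_i|\Theta_i]=0,\qquad \mathrm{Var}[\xi_i|\Theta_i]\le1. \tag{1}$$

The distribution $\mu$ of $\Theta_i$ is unknown and need not have a density. An estimator $\hat m$ is judged by the weighted mean integrated squared error (MISE), $\mathrm E\int(\hat m-m)^2d\mu$. The conditional MISE is the same expectation given $\Theta_1,\dots,\Theta_n$.

For $d=1$, Tsuruta and Sagae [15] compared two kernels in the sine local linear regression of [6]. They obtained the rate $n^{-4/5}$ for the von Mises kernel and $n^{-2/3}$ for the wrapped Cauchy kernel. In their experiment, where $m$ is a trigonometric polynomial, the faster kernel was much less stable in small samples. At $n=10$ and the lowest noise level, its average MISE was about 200, against about 2 for the slower kernel. A similar instability of local polynomials on clustered designs is analysed in [14]. We ask whether a conflict between speed and stability belongs only to particular estimators or to the regression problem itself.

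Without a stability requirement, optimal rates for arbitrary designs follow from modified least squares methods [9, 11, 12]. These results do not control the amplification of perturbations in the supremum norm. On an equispaced design that amplification is controlled by classical kernels [4], and its role in misspecified least squares is studied in [16]. A penalty on negative weights is proposed in [2]. Minimax risks under another kind of stability, which concerns replacing one observation, are derived in [3]. The closest result in spirit is [13]: from noiseless equispaced samples on an interval, analytic functions cannot be recovered both stably and at an exponential rate. We know of no published determination of the minimax risk under supremum-norm stability for arbitrary designs.

In section 2 we define stability, the function classes and a linear estimator, and reduce its risk to a deterministic quantity.

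In section 3 we construct two kernels on an arbitrary finite set of points. Their bounds do not depend on the positions of the points.

In section 4 we treat $\Lambda$ bounded away from one. We characterize the classes for which stability does not affect the rate, and obtain the exact loss for trigonometric polynomials and analytic functions. For a fixed degree, and for analytic functions, the unconstrained rate requires $\Lambda$ to grow like a power of $n$.

In section 5 we let $\Lambda$ approach one and obtain the exact order for Hölder classes with $\beta>2$.

## 2 Stable linear smoother (SLS)

**Definition 1.** *Let $\Lambda\ge1$. An estimator $\hat m(\theta;\boldsymbol y)$, which may depend on the design points in any measurable way, is $\Lambda$-stable if for every design, every $\theta$ and all response vectors $\boldsymbol y,\boldsymbol y'\in\mathbb R^n$,*

$$|\hat m(\theta;\boldsymbol y)-\hat m(\theta;\boldsymbol y')|\le\Lambda\max_i|y_i-y_i'|.$$

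*The value $\Lambda=\infty$ means no restriction.*

A linear estimator $\sum_iw_i(\theta)Y_i$ is $\Lambda$-stable exactly when $\|w(\theta)\|_1\le\Lambda$, so $\Lambda$ bounds its Lebesgue constant. If $|m|\le1$, its conditional MISE is then at most $(1+\Lambda)^2+\Lambda^2$ on every design.

Let $\mathcal T_p$ be the space of real trigonometric polynomials of degree at most $p$ in each coordinate. Its dimension is $(2p+1)^d$. Put $\mathcal T_{-1}=\{0\}$.

**Definition 2.** *For a sequence $1=a_0\ge a_1\ge\cdots$ tending to zero, put*

$$\mathcal F:=\Big\{m:\ \inf_{P\in\mathcal T_{p-1}}\|m-P\|_\infty\le a_p\ \text{ for all }p\ge0\Big\}.$$

*The stable minimax risk $R_n(\Lambda)$ is the infimum over $\Lambda$-stable estimators of the supremum of the MISE over all $\mu$, all $m\in\mathcal F$ and all error laws satisfying (1).*

By the theorems of Jackson and Bernstein [4], $a_p=p^{-\beta}$ for $p\ge1$ describes Hölder–Zygmund smoothness of order $\beta$, and $a_p=e^{-\lambda p}$ describes analytic functions. We write

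$$\varphi(t):=\min_{p\ge0}\{ta_p^2+p^d\}.$$

This function is nondecreasing and satisfies $\min(t,1)\le\varphi(t)\le t$ and $\varphi(2t)\le2\varphi(t)$.

For a target $\theta$, points $x_1,\dots,x_N$ and weights $w\in\mathbb R^N$, put

$$\mathrm{Bias}(w):=\sup_{m\in\mathcal F}\Big|\sum_jw_jm(x_j)-m(\theta)\Big|.$$

For $\Lambda<\infty$, define

$$V(\theta\,|\,x_1,\dots,x_N):=\min\Big\{\mathrm{Bias}(w)^2+\|w\|_2^2:\ \sum_jw_j=1,\ \|w\|_1\le\Lambda\Big\}. \tag{2}$$

SLS is the estimator $\sum_iw_iY_i$, where $w$ attains $V(\theta\,|\,\Theta_1,\dots,\Theta_n)$. These are minimax linear weights as in [7], with two constraints added. The problem is strictly convex and $\mathcal F$ is equicontinuous, so the minimizer is unique and continuous in the points.

SLS is $\Lambda$-stable and does not use $\mu$. For every $m\in\mathcal F$ its conditional MISE is at most

$$\mathcal V_n:=\int V(\theta\,|\,\Theta_1,\dots,\Theta_n)\,d\mu(\theta).$$

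Putting all the weight on one point shows that $V\le5$. Adding a point cannot increase $V$.

For a list $x_1,\dots,x_N$ with $N\ge2$, repetitions allowed, put $V_i:=V(x_i\,|\,(x_j)_{j\ne i})$.

**Lemma 1.**

*(a) Let $w\in\mathbb R^N$ be weights for the target $x_i$, which may use $x_i$ itself. If $\sum_jw_j=1$ and $\|w\|_1\le(1+\Lambda)/2$, then $V_i\le20\{\mathrm{Bias}(w)^2+\|w\|_2^2\}$.*

*(b) Suppose that $\sum_iV_i\le B$ for every list with $2\le N\le n+1$. Then, for every $\mu$ and $t>0$,*

$$\mathrm E\,\mathcal V_n\le\frac{8B}n,\qquad \mathrm P\Big(\mathcal V_n>\frac{8B+40t}n\Big)\le e^{-t}.$$

Appendix A gives the proof. The use of a forward and a backward martingale in (b) is taken from [1].

## 3 Kernels adapted to the design

Fix any points $x_1,\dots,x_N\in\mathbb T^d$, repetitions allowed. In matrix expressions a function $P$ stands for the diagonal matrix with entries $P(x_i)$. In this section $C$ depends only on $d$.

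The classical kernels are built from the Fourier projections, whose diagonals are constant. The next lemma gives a substitute for them.

**Lemma 2.** *For every integer $b\ge0$ there are orthogonal projections $H_0\le H_1\le\cdots$ of $\mathbb R^N$ with the following properties, where $\tau_i:=H_b(i,i)$.*

*i) $\tau_i>0$ for all $i$, and $\operatorname{tr}H_l\le(2l+1)^d$.*

*ii) $H_{l+k}PH_l=PH_l$ for all $P\in\mathcal T_k$.*

*iii) $H_l(i,j)=0$ for all $l$ whenever $\tau_i\ne\tau_j$.*

*iv) $\sum_iH_{2l}(i,i)/\tau_i\le2^d\sum_iH_l(i,i)/\tau_i$ for all $l$.*

Appendix B gives the proof. It reweights the points to make their leverages as equal as possible, an idea due to Forster [8].

Our first kernel is a product of two projections. On a fine equispaced grid this construction gives a de la Vallée Poussin kernel.

**Lemma 3.** *For every $p\ge1$ there are vectors $w_i=(w_{ij})_j$, $i=1,\dots,N$, such that $\sum_jw_{ij}P(x_j)=P(x_i)$ for all $P\in\mathcal T_p$, and*

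$$\sum_i\|w_i\|_2^2\le(4p+1)^d,\qquad \sum_i\|w_i\|_1^2\le2^dN.$$

*Proof.* Apply Lemma 2 with $b=p$ and put

$$w_{ij}:=H_p(i,j)H_{2p}(i,j)/\tau_i.$$

By ii), $\sum_jw_{ij}P(x_j)=(H_{2p}PH_p)(i,i)/\tau_i=P(x_i)$.

We have $|H_p(i,j)|\le(\tau_i\tau_j)^{1/2}$, so iii) gives $|H_p(i,j)|\le\tau_i$. Hence $\|w_i\|_2^2\le H_{2p}(i,i)$, and i) gives the first bound.

The Cauchy–Schwarz inequality gives $\|w_i\|_1^2\le H_{2p}(i,i)/\tau_i$, and iv) gives the second bound. □

Our second kernel is a square, like the Jackson kernel, plus a small correction.

**Lemma 4.** *Let $p,q\ge1$ be integers. There are a set $G$ of at least $N/(2\cdot4^d)$ indices and, for $i\in G$, vectors $w_i^0,w_i\in\mathbb R^N$ with the following properties.*

*i) $w_i^0$ is a probability vector, and $\|w_i-w_i^0\|_1\le2\cdot4^d/q^2$.*

*ii) $\sum_jw_{ij}P(x_j)=P(x_i)$ for all $P\in\mathcal T_p$.*

*iii) $\sum_{i\in G}(\|w_i^0\|_2^2+\|w_i\|_2^2)\le C(pq)^d$.*

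*iv) For integers $k\ge1$ and $P\in\mathcal T_{kp}$,*

$$\Big|\sum_jw_{ij}P(x_j)-P(x_i)\Big|\le C(k/q)^2\|P\|_\infty,$$

*and the same bound holds for $w_i^0$.*

Appendix C gives the proof.

## 4 Theoretical properties for $\Lambda$ bounded away from one

When $\Lambda$ is large, Lemma 3 gives stable weights at all but a fraction $1/\Lambda$ of the points. We treat the remaining points as a new design and repeat. A similar iteration of Forster's normalization appears in [5]. Lemma 4 covers smaller $\Lambda$.

**Theorem 1.** *Let $1<\Lambda_0\le\Lambda<\infty$, and put*

$$\Phi:=\sum_{j=0}^\infty\varphi(n/\Lambda^j).$$

*There is a constant $C=C(d,\Lambda_0)$ such that, for every $n\ge1$, every $\mu$ and every $m\in\mathcal F$, the MISE of SLS is at most $C\Phi/n$. For every $t>0$, its conditional MISE is at most $C(\Phi+t)/n$ with probability at least $1-e^{-t}$.*

Appendix D gives the proof. The next theorem bounds all stable estimators from below, including nonlinear ones.

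**Theorem 2.** *Let $1\le\Lambda\le\infty$, and let $p\ge1$ satisfy $na_p^2\ge p^d$. Then, with $c=c(d)>0$,*

$$R_n(\Lambda)\ge c\,\frac{p^d}n\Big\{1+\frac{\log(na_p^2/p^d)}{\log(2\Lambda)}\Big\}.$$

*This remains true if $\mu$ is known and the errors are standard normal.*

Appendix E gives the proof. Together the two bounds decide when stability affects the rate.

**Theorem 3.** *Assume $a_1>0$ and fix $1<\Lambda<\infty$. Then*

$$\limsup_{n\to\infty}\frac{R_n(\Lambda)}{R_n(\infty)}<\infty$$

*if and only if there is $\eta>0$ such that $a_{2p}\ge\eta a_p$ for all $p\ge1$.*

For the standard classes the bounds match. The constants in $\asymp$ below do not depend on $n$ or $\Lambda$.

**Theorem 4.** *Let $1<\Lambda_0\le\Lambda\le\infty$.*

*i) Let $\mathcal F=\{m\in\mathcal T_p:\|m\|_\infty\le1\}$, with $p\ge1$ and $n\ge p^d$. With constants depending only on $d$ and $\Lambda_0$,*

$$R_n(\Lambda)\asymp\frac{p^d}n\Big\{1+\frac{\log(n/p^d)}{\log\Lambda}\Big\}. \tag{3}$$

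*ii) Let $a_p=\exp(-\lambda p^\gamma)$ with $\lambda,\gamma>0$, where $\gamma=1$ is the analytic case. For $n\ge n_0(d,\lambda,\gamma)$,*

$$R_n(\Lambda)\asymp\frac{(\log n)^{d/\gamma}}n\Big\{1+\frac{\log n}{\log\Lambda}\Big\}. \tag{4}$$

*iii) Let $a_p=p^{-\beta}$ for $p\ge1$, with $\beta>0$. Then $R_n(\Lambda)\asymp n^{-2\beta/(2\beta+d)}$.*

Appendix F proves Theorems 3 and 4. By (3), even bounded functions of the form $c_0+c_1\cos\theta+c_2\sin\theta$ cannot be estimated at the rate $1/n$, uniformly over designs, with bounded $\Lambda$.

The design used in Theorem 2 depends on $n$. For the classes in (4), the extra logarithm already occurs for a single design.

**Theorem 5.** *Let $a_p=\exp(-\lambda p^\gamma)$ and fix $1\le\Lambda<\infty$. There are a distribution $\mu$ and $c>0$ such that, for infinitely many $n$, every $\Lambda$-stable estimator satisfies*

$$\sup_{m\in\mathcal F}\mathrm{MISE}\ge c\,(\log n)^{1+d/\gamma}/n$$

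*under the design $\mu$ with standard normal errors.*

Appendix E gives the proof.

## 5 Theoretical properties for $\Lambda$ close to one

Put $\Lambda=1+\varepsilon$. The negative weights of SLS then have total mass at most $\varepsilon/2$. Its fitted values leave $[\min_iY_i,\max_iY_i]$ by at most $\varepsilon/2$ times the length of that interval.

**Theorem 6.** *Let $a_p=p^{-\beta}$ for $p\ge1$, with $\beta>2$. For all $n\ge1$ and $0\le\varepsilon\le1$,*

$$R_n(1+\varepsilon)\asymp\min\Big\{n^{-4/(4+d)},\ \ n^{-2\beta/(2\beta+d)}\,\varepsilon^{-d(\beta-2)/(2\beta+d)}\Big\}, \tag{5}$$

*where the second entry is infinite at $\varepsilon=0$ and the constants depend only on $d$ and $\beta$. SLS attains the upper bound for every design. The lower bound holds for the uniform design.*

The upper bound is proved in Appendix D and the lower bound in Appendix E.

The first entry of (5) is the familiar rate of nonnegative second-order kernels. On the circle it is the von Mises rate $n^{-4/5}$, and it can be improved in order exactly when $n^{2/5}\varepsilon\to\infty$. For these classes the uniform design is least favourable up to a constant, for every $\varepsilon\in[0,1]$.

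## 6 Conclusion

Under arbitrary designs, the conflict between speed and stability depends on the smoothness class. A fixed $\Lambda>1$ costs nothing in rate for Hölder classes. It costs exactly a factor $\log n$ for analytic functions and for trigonometric polynomials of fixed positive degree, and nonlinear estimators cannot avoid this. For Hölder classes with $\beta>2$, formula (5) gives the cost of letting $\Lambda$ tend to one.

We have not determined the exact order for analytic functions or trigonometric polynomials when $\Lambda\to1$. SLS also uses the sequence $a_p$, and we have not studied adaptation to an unknown class.

## Appendix A

*Proof of Lemma 1.* (a) If $\|w\|_2^2>1/4$, the claim follows from $V_i\le5$. Otherwise $|w_i|\le1/2$, and we put $\tilde w_j=w_j/(1-w_i)$ for $j\ne i$. These weights sum to one, and

$$\sum_{j\ne i}\tilde w_jm(x_j)-m(x_i)=\frac{\sum_jw_jm(x_j)-m(x_i)}{1-w_i}.$$

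The bias, the Euclidean norm and the total negative mass therefore increase by a factor of at most two. For weights summing to one, $\|w\|_1-1$ is twice the negative mass. Hence $\|\tilde w\|_1-1\le2(\|w\|_1-1)\le\Lambda-1$, so $\tilde w$ is admissible in (2), and the claim follows.

(b) Let $\Theta_{n+1}$ be a further independent draw from $\mu$. For $s=\lfloor n/2\rfloor+2,\dots,n+1$, put

$$Z_s:=V(\Theta_s\,|\,\Theta_1,\dots,\Theta_{s-1})/5\in[0,1],\qquad \rho_s:=\mathrm E[Z_s|\Theta_1,\dots,\Theta_{s-1}].$$

There are at least $n/2$ values of $s$, and $\sum_s1/s\le1$. Since adding points cannot increase $V$, we have $\rho_s\ge\mathcal V_n/5$.

Using $e^{-z}\le1-z/2$ on $[0,1]$ and conditioning on the past, we obtain

$$\mathrm E\exp\sum_s(\rho_s/2-Z_s)\le1.$$

Next condition on the unordered list $\Theta_1,\dots,\Theta_s$ and on $\Theta_{s+1},\dots,\Theta_{n+1}$. This determines all $Z_{s'}$ with $s'>s$. By exchangeability the conditional mean of $Z_s$ is at most $B/(5s)$. Using $e^z\le1+2z$ on $[0,1]$, successively from the smallest $s$, we obtain

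$$\mathrm E\exp\sum_sZ_s\le e^{2B/5}.$$

The Cauchy–Schwarz inequality now gives

$$\mathrm E\exp(n\mathcal V_n/40)\le\mathrm E\exp\Big(\sum_s\rho_s/4\Big)\le e^{B/5}.$$

The two claims follow from the inequalities of Jensen and Markov. □

## Appendix B

*Proof of Lemma 2.* Put $E_l:=\{(P(x_i))_{i\le N}:P\in\mathcal T_l\}$. For a set $S$ of indices, let $r_l(S)$ be the dimension of the restriction of $E_l$ to $S$.

*Step 1.* We show that

$$r_{2l}(S)\le2^dr_l(S). \tag{6}$$

Let $U$ be a subspace of $\mathbb C^S$ and $z$ a linear map of $\mathbb C^S$. Put $U_s=U+zU+\dots+z^sU$ and $U_{-1}=0$. The map $z$ induces a surjection $U_s/U_{s-1}\to U_{s+1}/U_s$. The increments of $\dim U_s$ are therefore nonincreasing, and $\dim U_{2s}\le2\dim U_s$.

Let $z_1,\dots,z_d$ be multiplication by the complex exponentials of the $d$ coordinates. Complexifying and multiplying by the invertible map $(z_1\cdots z_d)^l$, we see that $r_l(S)$ is the dimension of the span of the vectors $z_1^{k_1}\cdots z_d^{k_d}\mathbf 1$ with $0\le k_j\le2l$. Doubling the range of one exponent at a time proves (6).

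*Step 2.* For $\kappa>0$ and $u\in[0,1]^N$, put $D=\mathrm{diag}(e^{-\kappa u_i})$, and let $H_l^{\kappa,u}$ be the orthogonal projection onto $DE_l$. The map $u\mapsto(H_b^{\kappa,u}(i,i))_i$ is continuous from $[0,1]^N$ into itself. By Brouwer's theorem it has a fixed point $u^\kappa$.

Let $\kappa\to\infty$ along a sequence on which every $H_l^{\kappa,u^\kappa}$ converges, and call the limits $H_l$. Then $u^\kappa\to\tau$. The limits are nested orthogonal projections of rank $\dim E_l\le(2l+1)^d$. Property ii) holds before the limit, because $PDE_l\subset DE_{l+k}$, and so it holds in the limit.

Let $i$ minimize $u_i^\kappa$. Since $D\mathbf 1\in DE_b$,

$$u_i^\kappa=H_b^{\kappa,u^\kappa}(i,i)\ge D_{ii}^2\Big/\sum_jD_{jj}^2\ge1/N.$$

Hence all $\tau_i\ge1/N$, which completes i).

*Step 3.* Fix $t>0$ and put $S=S_t:=\{i:\tau_i\le t\}$. We claim that $H_l$ is block diagonal with respect to $S$ and its complement, and that

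$$\sum_{i\in S}H_l(i,i)=r_l(S). \tag{7}$$

This is immediate if $S$ or its complement is empty. Otherwise $u^\kappa\to\tau$ implies

$$\max_{j\notin S}D_{jj}\Big/\min_{i\in S}D_{ii}\to0. \tag{8}$$

Write $E_l=E'\oplus E''$, where $E''$ consists of the vectors of $E_l$ that vanish on $S$. Restriction to $S$ is injective on the fixed space $E'$, and $\dim E'=r_l(S)$. By (8), the part outside $S$ of a unit vector in $DE'$ tends to zero uniformly. The vectors of $DE''$ vanish on $S$.

Along a further subsequence, $DE'$ and $DE''$ therefore converge to subspaces of the range of $H_l$ that are supported on $S$ and off $S$, respectively. Their dimensions add up to the rank of $H_l$. This proves the claim.

If $\tau_i<\tau_j$, taking $t=\tau_i$ gives iii). Finally, $1/\tau_i=\int_0^\infty\mathbf 1\{\tau_i\le t\}t^{-2}dt$, so (7) gives

$$\sum_i\frac{H_l(i,i)}{\tau_i}=\int_0^\infty r_l(S_t)\,t^{-2}dt.$$

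Property iv) follows from (6). □

## Appendix C

*Proof of Lemma 4.* Apply Lemma 2 with $b=4pq$. Using its property iv) twice gives $\sum_iH_{pq}(i,i)/\tau_i\ge N/4^d$. Each term is at most one. Hence

$$G:=\{i:H_{pq}(i,i)\ge\tau_i/(2\cdot4^d)\}$$

has at least $N/(2\cdot4^d)$ elements.

Put $\Pi_0=H_0$ and $\Pi_s=H_{sp}-H_{(s-1)p}$ for $s\ge1$. These are mutually orthogonal projections. Define

$$\alpha_s:=\Big(1-\frac s{2q}\Big)_+,\qquad A:=\sum_s\alpha_s\Pi_s,\qquad \nu_i:=A^2(i,i).$$

Since $\alpha_s\ge1/2$ for $s\le q$, we have $\tau_i/\nu_i\le8\cdot4^d$ on $G$. For $i\in G$, put

$$w^0_{ij}:=\frac{A(i,j)^2}{\nu_i},\qquad e_{ij}:=\frac1{4q^2\nu_i}\sum_{s=0}^{2q-1}\Pi_s(i,j)\Pi_{s+1}(i,j),\qquad w_i:=w_i^0+e_i.$$

All these entries vanish unless $\tau_j=\tau_i$.

*Properties i) and iii).* The vector $w_i^0$ is a probability vector. From $A=AH_b$ we get $A(i,j)^2\le\nu_i\tau_j$. Thus $w^0_{ij}\le\tau_i$ and $\|w_i^0\|_2^2\le\tau_i$. Next,

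$$|e_{ij}|\le\frac1{4q^2\nu_i}\sum_{s=0}^{2q}\Pi_s(i,j)^2.$$

We have $\sum_j\Pi_s(i,j)^2=\Pi_s(i,i)$, $\ \Pi_s(i,j)^2\le\Pi_s(i,i)\tau_j$ for $s\le 2q$, and $\sum_{s\le2q}\Pi_s(i,i)\le\tau_i$. Therefore

$$\|e_i\|_1\le2\cdot4^d/q^2,\qquad \max_j|e_{ij}|\le2\cdot4^d\tau_i/q^2.$$

This proves i) and gives $\|e_i\|_2^2\le C\tau_i$. Since $\sum_i\tau_i\le(8pq+1)^d$, iii) follows.

*Property ii).* Let $\mathcal H$ be the sum of the ranges of all $\Pi_s$. A trigonometric polynomial $P$ preserves $\mathcal H$ by Lemma 2 ii). Being symmetric, it also preserves $\mathcal H^\perp$, on which $A=0$. Commutators with $A$ may therefore be computed on $\mathcal H$.

Call an operator $M$ on $\mathcal H$ $k$-banded if $\Pi_sM\Pi_t=0$ for $|s-t|>k$. By Lemma 2 ii) and symmetry, every $P\in\mathcal T_{kp}$ is $k$-banded. With $[A,M]=AM-MA$, we have

$$\begin{aligned}\nu_i\Big\{\sum_jw^0_{ij}P(x_j)-P(x_i)\Big\}&=\big(APA-\tfrac12A^2P-\tfrac12PA^2\big)(i,i)\\&=-\tfrac12[A,[A,P]](i,i)\\&=-\tfrac12\sum_{s,t}(\alpha_s-\alpha_t)^2(\Pi_sP\Pi_t)(i,i).\end{aligned} \tag{9}$$

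For $P\in\mathcal T_p$, only the pairs $\{s,s+1\}$ with $s<2q$ contribute. The last expression is then $-\nu_i\sum_je_{ij}P(x_j)$, which proves ii).

*Property iv).* We first show that a $k$-banded $M$ satisfies, in operator norm,

$$\|[A,M]\|\le2(k/q)\|M\|. \tag{10}$$

Put $\tilde\Pi_r=\sum_{rk\le s<(r+1)k}\Pi_s$ and $\tilde A=\sum_r\alpha_{rk}\tilde\Pi_r$. Then $\|A-\tilde A\|\le k/(2q)$, so $\|[A-\tilde A,M]\|\le(k/q)\|M\|$. Also

$$[\tilde A,M]=\sum_r(\alpha_{rk}-\alpha_{(r+1)k})\tilde\Pi_rM\tilde\Pi_{r+1}-\sum_r(\alpha_{rk}-\alpha_{(r+1)k})\tilde\Pi_{r+1}M\tilde\Pi_r.$$

In each sum the terms act on orthogonal subspaces and have orthogonal ranges. Each sum thus has norm at most $k\|M\|/(2q)$, and (10) follows.

The commutator $[A,M]$ is again $k$-banded. For $P\in\mathcal T_{kp}$ we conclude that

$$\|[A,[A,P]]\|\le4(k/q)^2\|P\|_\infty.$$

If $k\le2q$, all nonzero blocks of $[A,[A,P]]$ have $s,t<4q$. This matrix is then unchanged by multiplication by $H_b$ on both sides, so its $(i,i)$ entry is at most $4(k/q)^2\|P\|_\infty\tau_i$ in absolute value. With (9), this gives iv) for $w_i^0$. If $k>2q$, the trivial bound $2\|P\|_\infty$ suffices. The bound for $w_i$ then follows from i). □

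## Appendix D

*Proof of Theorem 1.* Fix a list of $N\ge2$ points. We show that every set $S$ of indices contains a subset $S'$ with

$$|S'|\le|S|/\Lambda,\qquad \sum_{i\in S\setminus S'}V_i\le C\varphi(|S|). \tag{11}$$

Let $p$ attain $\varphi(|S|)$. If $p=0$, take $S'$ empty and use $V_i\le5$. Now let $p\ge1$. Weights that reproduce $\mathcal T_p$ sum to one and satisfy

$$\mathrm{Bias}(w)\le(1+\|w\|_1)a_p\le2\|w\|_1a_p.$$

Weights constructed on a subset of the list are extended by zero.

If $\Lambda\ge2^{d+2}$, apply Lemma 3 to the points of $S$, and put $S'=\{i\in S:\|w_i\|_1>\Lambda/2\}$. Then $|S'|\le2^{d+2}|S|/\Lambda^2\le|S|/\Lambda$. Lemma 1(a) gives

$$\sum_{i\in S\setminus S'}V_i\le20\{2^{d+2}|S|a_p^2+(4p+1)^d\}\le C\varphi(|S|).$$

If $\Lambda<2^{d+2}$, let $q$ be the least positive integer with $2\cdot4^d/q^2\le(\Lambda_0-1)/2$. Lemmas 4 and 1(a) give a set $G\subset S$ with $|G|\ge|S|/(2\cdot4^d)$ and $\sum_{i\in G}V_i\le C\varphi(|S|)$. Remove $G$ and repeat with the same $p$ and $q$. After a number of steps depending only on $d$, at most $|S|/2^{d+2}$ indices remain. This proves (11).

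Iterating (11) gives $\sum_iV_i\le C\sum_j\varphi(N/\Lambda^j)$. For $N\le n+1$ this is at most $2C\Phi$, and Lemma 1(b) completes the proof. □

*Proof of the upper bound in Theorem 6.* Put

$$\psi(t):=\min\big\{t^{d/(d+4)},\ (t\varepsilon^{2-\beta})^{d/(2\beta+d)}\big\}.$$

The right side of (5) is $\psi(n)/n$. The second entry attains the minimum exactly when $t\varepsilon^{2+d/2}\ge1$.

For $m\in\mathcal F$, choose $P_r\in\mathcal T_{2^rp-1}$ with $\|m-P_r\|_\infty\le(2^rp)^{-\beta}$. The weights $w_i$ of Lemma 4 reproduce $P_0$. Applying Lemma 4 iv) to the differences $P_r-P_{r-1}$, and using $\beta>2$, we obtain

$$\mathrm{Bias}(w_i)\le C\sum_{r\ge1}(2^r/q)^2(2^rp)^{-\beta}\le Cq^{-2}p^{-\beta}.$$

When $p=1$ the same bound holds for $w_i^0$, because $P_0$ is constant.

Let $S$ be a set of $t\ge1$ indices. Apply Lemma 4 to it with the following choices.

- If $t\varepsilon^{2+d/2}<1$, use $w_i^0$ with $p=1$ and $q=\lceil t^{1/(d+4)}\rceil$.
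- Otherwise use $w_i$ with $q=\lceil2^{d+1}\varepsilon^{-1/2}\rceil$ and $p=\lceil(t\varepsilon^{2+d/2})^{1/(2\beta+d)}\rceil$.

In both cases the weights have $\ell^1$ norm at most $1+\varepsilon/2$. Lemma 1(a) gives

$$\sum_{i\in G}V_i\le C\{tq^{-4}p^{-2\beta}+(pq)^d\}\le C\psi(t).$$

Remove $G$ and repeat. The number of remaining indices decreases geometrically, and $\psi(\rho t)\le\rho^{d/(2\beta+d)}\psi(t)$ for $0<\rho\le1$. Hence $\sum_iV_i\le C\psi(N)$, and Lemma 1(b) applies. □

## Appendix E

In this appendix the errors are standard normal and independent of the design. We use a variant of the van Trees inequality [10], in which part of a perturbation is charged to stability instead of Fisher information.

**Lemma 5.** *Suppose that $m_z=\sum_{l=1}^Kz_lf_l$ belongs to $\mathcal F$ for all $z\in[-1,1]^K$. Let the $z_l$ be independent with density $\omega(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Let $g=\sum_lb_lf_l$ with $b\ne0$, and let $u$ be a measurable function with $|u|\le U$. Then, for every $\Lambda$-stable estimator and every $\theta$,*

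$$\mathrm E\{\hat m(\theta)-m_z(\theta)\}^2\ge\frac{(g(\theta)-\Lambda U)_+^2}{\pi^2\|b\|_2^2+n\int(g-u)^2d\mu}.$$

*For $\Lambda=\infty$ this holds with $u=0$ and $\Lambda U$ read as zero.*

*Proof.* Truncating $\hat m$ to $[-1,1]$ preserves stability and does not increase the error, so we assume that it is bounded. Fix the design. Put $\boldsymbol u=(u(\Theta_i))_i$ and $D(z,\boldsymbol y)=m_z(\theta)-\hat m(\theta;\boldsymbol y)$. For $t>0$, stability gives

$$D(z+tb,\boldsymbol y+t\boldsymbol u)-D(z,\boldsymbol y)\ge t\{g(\theta)-\Lambda U\}.$$

Let $f$ be the joint density of $(z,\boldsymbol Y)$ given the design. Integrating against $f$ and changing variables gives

$$\int D(z,\boldsymbol y)\,\frac{f(z-tb,\boldsymbol y-t\boldsymbol u)-f(z,\boldsymbol y)}t\,dz\,d\boldsymbol y\ge g(\theta)-\Lambda U.$$

The density $f$ is continuously differentiable, with compact support in $z$ and Gaussian tails in $\boldsymbol y$. Letting $t\to0$ by dominated convergence, and averaging over the design, we obtain $\mathrm E[DW]\ge g(\theta)-\Lambda U$, where

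$$W=-\sum_lb_l\frac{\omega'(z_l)}{\omega(z_l)}-\sum_i\xi_i\,(g-u)(\Theta_i).$$

Since $\int\omega'^2/\omega=\pi^2$, the second moment of $W$ is the stated denominator. The Cauchy–Schwarz inequality completes the proof. □

All three lower bounds use the following family. Given $p\ge1$, put $k=\lceil p/2\rceil$, and let $\Gamma\subset\mathbb T^d$ be the grid of $k^d$ points whose coordinates are multiples of $2\pi/k$. The Fejér kernel

$$F_k(x):=\prod_{j=1}^d\Big\{\frac{\sin(kx_j/2)}{k\sin(x_j/2)}\Big\}^2\in\mathcal T_{k-1}$$

satisfies $\sum_{\zeta\in\Gamma}F_k(x-\zeta)=1$. It also satisfies $F_k(x)\ge c_0:=(2/\pi)^{2d}$ when all $|x_j|\le\pi/k$. Here $x_j$ denotes the $j$th coordinate of $x$.

Put $h=a_p/(2d+2)$. As the $f_l$ we take the constant $h$ and the functions

$$hF_k(x-\zeta),\qquad hF_k(x-\zeta)\cos kx_j,\qquad hF_k(x-\zeta)\sin kx_j\qquad(\zeta\in\Gamma,\ j\le d).$$

Then $m_z\in\mathcal T_p$ and $\|m_z\|_\infty\le a_p$, so $m_z\in\mathcal F$.

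*Proof of Theorem 2.* Let $\Lambda<\infty$. Put

$$L=\frac{4\Lambda}{c_0},\qquad J=\Big\lfloor\frac{\log(na_p^2/p^d)}{\log(2L^2)}\Big\rfloor,\qquad \sigma_j=L^{-j},\qquad M_j=\frac{(2L^2)^j}{2a_p^2}.$$

For $0\le j\le J$, choose $t_j\in(0,\pi/(2k)]$ with $\sin kt_j=\sigma_j$. Call the points $\zeta+(t_j,0,\dots,0)$, $\zeta\in\Gamma$, the atoms of level $j$, and give each of them mass $M_j/n$. Their total mass is at most $2k^dM_J/n\le1$. Put the remaining mass at the origin.

Let $\theta$ be the atom of level $j$ attached to $\zeta$. Take $g(x)=hF_k(x-\zeta)\sin kx_1$, so that $\|b\|_2=1$. Let $u=g$ on the atoms of level greater than $j$, and $u=0$ elsewhere. We may take $U=h\sigma_j/L$, and therefore

$$g(\theta)\ge c_0h\sigma_j,\qquad \Lambda U=c_0h\sigma_j/4. \tag{12}$$

The function $g$ vanishes at the origin. The values of $F_k(\cdot-\zeta)$ on the atoms of any one level sum to one. Since $M_i\sigma_i^2=2^i/(2a_p^2)$,

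$$n\int(g-u)^2d\mu\le h^2\sum_{i\le j}M_i\sigma_i^2\le2h^2M_j\sigma_j^2.$$

Also $h^2M_j\sigma_j^2\ge1/\{2(2d+2)^2\}$, so the whole denominator in Lemma 5 is at most $Ch^2M_j\sigma_j^2$. The Bayes risk at $\theta$ is thus at least $c/M_j$.

Each atom contributes at least $c/n$ to the Bayes MISE, and we obtain

$$R_n(\Lambda)\ge ck^d(J+1)/n.$$

This is the claim, because $k\ge p/2$ and $\log(2L^2)\le C\log(2\Lambda)$. For $\Lambda=\infty$, use level zero alone, with $u=0$. □

*Proof of Theorem 5.* We construct finitely supported measures $\mu_r$ and sample sizes $1=n_0<n_1<\cdots$, where $\mu_r$ has mass at most $2^{-r}/n_{r-1}$. The design $\mu$ is $\sum_{r\ge1}\mu_r$, with the remaining mass at the origin.

Let $S$ be the set of atoms of $\mu_1,\dots,\mu_{r-1}$, and put $Q(x)=\prod_{y\in S}\{1-F_{K}(x-y)\}$. This trigonometric polynomial takes values in $[0,1]$ and vanishes on $S$. Fix $K$ so large that $\{Q>1/2\}$ covers more than half of the torus.

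For large $n$, put $p=\lfloor\frac12\{\log n/(4\lambda)\}^{1/\gamma}\rfloor$, so that $a_{2p}^2\ge n^{-1/2}$. Repeat the preceding construction with three changes:

- replace $a_p$ by $a_{2p}$;
- multiply every $f_l$ by $Q$;
- take $J=\lfloor\log n/\{4\log(2L^2)\}\rfloor$.

Let $\mu_r$ consist of the atoms of levels $0,\dots,J$. Its mass is at most $k^dn^{-1/4}$.

Choose $n=n_r$ so large that this mass is at most $2^{-r}/n_{r-1}$, that $Q\in\mathcal T_p$, and that for at least a third of the $\zeta\in\Gamma$ we have $Q>1/2$ at all atoms attached to $\zeta$. The last requirement can be met because $\{Q>1/2\}$ is open and the mesh tends to zero. The functions $m_z$ lie in $\mathcal T_{2p}$ and are bounded by $a_{2p}$, so they belong to $\mathcal F$.

At the atoms just selected, (12) holds with the lower bound on $g(\theta)$ halved. The earlier measures and the origin contribute nothing to $n\int(g-u)^2d\mu$. The later measures contribute at most one, since their total mass is at most $1/n$ and $|g-u|\le1$. Each selected atom again contributes at least $c/n$. The total is at least

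$$ck^d(J+1)/n\ge c'(\log n)^{1+d/\gamma}/n,$$

where $c'>0$ does not depend on $r$. □

*Proof of the lower bound in Theorem 6.* The risk $R_n(\Lambda)$ is nonincreasing in $\Lambda$, and the right side of (5) is constant for $\varepsilon\le n^{-2/(d+4)}$. We may therefore assume that $n\varepsilon^{2+d/2}\ge1$. Let $\mu$ be uniform, and put $p=\lceil(n\varepsilon^{2+d/2})^{1/(2\beta+d)}\rceil$.

Given $\theta$, let $\zeta\in\Gamma$ be a nearest grid point. Put

$$\Delta(x)=\sum_{j=1}^d\{1-\cos k(x_j-\theta_j)\}\in[0,2d],\qquad \delta=2d\varepsilon/c_0,$$

and

$$g=hd+hF_k(\cdot-\zeta)(\delta-\Delta),\qquad u=hd-hF_k(\cdot-\zeta)(\Delta-\delta)_+.$$

The function $g$ is a combination of the $f_l$ with $\|b\|_2\le C$. We have $|u|\le U:=hd$, and

$$g(\theta)-(1+\varepsilon)U\ge hc_0\delta-\varepsilon hd=\varepsilon hd.$$

Moreover $g-u=hF_k(\cdot-\zeta)(\delta-\Delta)_+$. The function $\Delta$ is $\Gamma$-periodic and the translates of $F_k$ sum to one, so

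$$\int(g-u)^2d\mu\le h^2\delta^2\int_{\{\Delta<\delta\}}F_k(x-\zeta)\,d\mu(x)=h^2\delta^2k^{-d}\mu\{\Delta<\delta\}\le Ch^2\varepsilon^{2+d/2}p^{-d}.$$

By Lemma 5, the Bayes risk at every $\theta$ is at least

$$c\min\big\{\varepsilon^2p^{-2\beta},\ p^d/(n\varepsilon^{d/2})\big\}.$$

For the chosen $p$, both entries have the order of the right side of (5). □

## Appendix F

Theorem 1 with $\Lambda=n+1$ and $\Lambda_0=2$, together with $\varphi(n)\ge1$, gives

$$R_n(\infty)\le C\varphi(n)/n,\qquad C=C(d). \tag{13}$$

*Proof of Theorem 3.* For $n\ge a_1^{-2}$, let $p\ge1$ be the largest integer with $na_p^2\ge p^d$. Then $\varphi(n)\le na_{p+1}^2+(p+1)^d\le2(p+1)^d$. Theorem 2 therefore gives $R_n(\infty)\ge c\varphi(n)/n$.

Suppose that $a_{2p}\ge\eta a_p$ for all $p\ge1$, and put $\rho=\min(\eta^2,a_1^2)/2$. We claim that $\varphi(\rho t)\le\frac23\varphi(t)$ for all $t>0$. Let $p$ attain $\varphi(t)$.

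- If $p\le1$, then $\varphi(\rho t)\le\rho t\le ta_p^2/2$.
- If $p\ge2$, use the degree $\lceil p/2\rceil$ in $\varphi(\rho t)$. It satisfies $\lceil p/2\rceil\le2p/3$ and $a_{\lceil p/2\rceil}\le a_p/\eta$.

This proves the claim. It follows that $\Phi\le C\varphi(n)$ with $C$ independent of $n$, and Theorem 1 shows that the ratio is bounded.

Suppose now that no such $\eta$ exists. For any $K\ge2$ there is $p\ge1$ with $a_{2p}^2<a_p^2/K$. Put $n=\lceil Kp^d/a_p^2\rceil\ge K$. Then $\varphi(n)\le na_{2p}^2+(2p)^d\le(2+2^d)p^d$. By (13) and Theorem 2,

$$R_n(\Lambda)/R_n(\infty)\ge c\log K/\log(2\Lambda).$$

Letting $K\to\infty$ shows that the upper limit is infinite. □

*Proof of Theorem 4.* We use Theorem 1 for the upper bounds, or (13) when $\Lambda=\infty$. For the lower bounds we use Theorem 2 and $\log(2\Lambda)\le C(\Lambda_0)\log\Lambda$.

i) Here $a_l=1$ for $l\le p$ and $a_l=0$ for $l>p$, so $\varphi(t)=\min\{t,(p+1)^d\}$. At most $1+\log(n/p^d)/\log\Lambda$ terms of $\Phi$ have $n/\Lambda^j\ge p^d$. The other terms sum to at most $p^d\Lambda_0/(\Lambda_0-1)$. This gives the upper bound, and Theorem 2 with the same $p$ gives the lower bound.

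ii) For $1\le t\le n$, the choice $p=\lceil\{\log n/(2\lambda)\}^{1/\gamma}\rceil$ gives $\varphi(t)\le C(\log n)^{d/\gamma}$. At most $1+\log n/\log\Lambda$ terms of $\Phi$ have $n/\Lambda^j\ge1$, and the others sum to at most $\Lambda_0/(\Lambda_0-1)$. For the lower bound take $p=\lfloor\{\log n/(4\lambda)\}^{1/\gamma}\rfloor$. Then $na_p^2/p^d\ge n^{1/4}$ for large $n$.

iii) Here $\varphi(t)\le Ct^{d/(2\beta+d)}$ for all $t>0$, so $\Phi\le Cn^{d/(2\beta+d)}$. For the lower bound take $p=\lfloor n^{1/(2\beta+d)}\rfloor$. □
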